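\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\CM}{\mathbb{H}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\en}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}

\title{Variational representations with nonlinear energy costs
and an isoperimetric identity for Wiener functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

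\begin{document}
\maketitle

\begin{abstract}
The Bou\'e--Dupuis formula is the case $u(x,s)=\log x-s/2$ of the identity
\[
 u\bigl(\ex[G(W)],s\bigr)=\sup_v\ex\Bigl[u\Bigl(G\Bigl(W+\int_0^\cdot v_t\,dt\Bigr),
 \,s+\int_0^1|v_t|^2dt\Bigr)\Bigr],
\]
where $v$ runs over drifts of finite expected cost adapted to the Brownian
motion $W$. We consider $C^2$-functions $u$ with $u_x>0>u_s$ whose negative
parts at any two values of $x$ grow comparably in $s$. We prove that the
identity holds for all $s\ge0$ and all measurable $G$ having an expectation,
finite or not, if and only if $2u_su_{xx}=u_x^2$. The resulting
infinite-dimensional family of formulas contains the Bou\'e--Dupuis formula,
free of integrability assumptions, and the $L^p$-formula of Criens, Hartmann
and Kupper. The same equation shows that, for every Borel set $A$ of paths,
the supremum of the probability of steering $W$ into $A$ with energy at most
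$R^2$ is exactly $\Phi(\Phi^{-1}(\pr(A))+R)$. Ehrhard's inequality follows by
averaging two drifts.
\end{abstract}

\section{Introduction and main results}

For a $d$-dimensional Brownian motion $W$ on $[0,1]$ and a bounded measurable
functional $F$, Bou\'e and Dupuis \cite{bd} proved that
\begin{align}\label{bd}
 \log\ex\bigl[e^{F(W)}\bigr]
 =\sup_v\ex\Bigl[F\Bigl(W+\int_0^\cdot v_t\,dt\Bigr)
 -\frac12\int_0^1|v_t|^2dt\Bigr],
\end{align}
with $v$ ranging over the square-integrable processes that are progressively
measurable in the filtration of $W$; see also Borell \cite{bor00}, Zhang
\cite{zha} and Lehec \cite{leh}. Unbounded functionals were treated by
\"Ust\"unel \cite{ust}, and then by Hariya \cite[Theorem~1.1]{har}, who
assumed $e^F\in L^1$ and $F_-\in L^{1+\delta}$ for some $\delta>0$. Hariya and
Watanabe \cite{hw} weakened the second assumption to $F_-\in L^1$. Both
\cite{har} and \cite{hw} ask whether it can be dropped.

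Other representations of this kind have been found. Backhoff-Veraguas, Lacker
and Tangpi \cite{blt} allow convex running costs, the left-hand side then
being a nonlinear expectation. Van Handel \cite{vh} represents generalized
means of functions of a Gaussian vector by means of control problems and
games. The closest result to ours is due to Criens, Hartmann and Kupper
\cite[Theorem~2.1]{chk}. For $q>1$ and measurable $f\ge0$ it reads, after
rescaling the drift,
\begin{align}\label{chk}
 \ex[f(W)^q]^{1/q}=\sup_v\ex\Bigl[f\Bigl(W+\int_0^\cdot v_t\,dt\Bigr)
 \exp\Bigl(-\frac1{2(q-1)}\int_0^1|v_t|^2dt\Bigr)\Bigr].
\end{align}

In both \eqref{bd} and \eqref{chk} one maximizes the mean of a function of two
quantities, the shifted functional and the energy of the drift, and the
outcome depends on a single Wiener integral. Our purpose is to determine which
functions of two variables behave in this way. Under the assumptions (U1) and
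(U2) below, they are exactly the solutions of one partial differential
equation. For each solution we prove the representation for all functionals
having an expectation. The same equation also settles the problem in which the
energy is not penalized but is subject to an almost sure bound.

Let $\W$ be the space of continuous paths $w:[0,1]\to\R^d$ with $w(0)=0$,
with its Borel $\sigma$-field and the Wiener measure $\pr$. Let $W$ be the
coordinate process and $\{\F_t\}$ its $\pr$-augmented natural filtration. For
an $\R^d$-valued process $v$ we put
\[
 \en{v}_t:=\int_0^t|v_r|^2dr,\qquad T^v_t:=W_t+\int_0^tv_r\,dr .
\]
A \emph{drift} is an $\{\F_t\}$-progressively measurable $v$ with
$\en v_1<\infty$ a.s. For every drift, the law of $T^v$ is absolutely
continuous with respect to $\pr$ \cite[Theorem~7.4]{ls}. We write $\St$ for
the set of \emph{step drifts}, those whose paths are a.s.\ piecewise constant
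with finitely many jumps. The number, times and sizes of the jumps may be
random.

Let $I=(\alpha,\beta)$ with $-\infty\le\alpha<\beta\le\infty$. On a function
$u=u(x,s):I\times[0,\infty)\to\R$ we impose two conditions:
\begin{itemize}
\item[(U1)] $u$ is of class $C^2$, with $u_x>0$ and $u_s<0$;
\item[(U2)] $\displaystyle\sup_{s\ge0}\frac{u_-(x,s)}{1+u_-(y,s)}<\infty$
for all $x,y\in I$, where $u_-:=\max\{-u,0\}$.
\end{itemize}
Condition (U2) is void when $u$ is bounded from below. It ensures that the
class of drifts of finite expected cost,
\[
 \A_s:=\bigl\{v;\ v\text{ is a drift and }
 \ex[u_-(x,s+\en v_1)]<\infty\bigr\},\qquad s\ge0,
\]
does not depend on $x\in I$. We extend $u(\cdot,s)$ to $[\alpha,\beta]$ by
monotone limits. We say that a random variable $Y$ \emph{has an expectation}
if $Y_+$ or $Y_-$ is integrable. Inside suprema over drifts, we set
$\ex[Y]=-\infty$ whenever $\ex[Y_-]=\infty$.

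\begin{thm}\label{main1}
Under {\rm(U1)} and {\rm(U2)}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] On $I\times[0,\infty)$, the function $u$ solves
\begin{align}\label{pde}
 2u_su_{xx}=u_x^2 .
\end{align}
\item[\rm(ii)] For every $s\ge0$ and every measurable
$G:\W\to[\alpha,\beta]$ having an expectation,
\begin{align}\label{vr}
 u\bigl(\ex[G],s\bigr)
 =\sup_{v\in\A_s}\ex\bigl[u\bigl(G(T^v),\,s+\en v_1\bigr)\bigr].
\end{align}
\end{itemize}
When they hold, the supremum may be restricted to $\A_s\cap\St$.
\end{thm}

The appendix constructs an infinite-dimensional family of solutions of
\eqref{pde} satisfying (U1) and (U2). The simplest solutions already give the
following.

\begin{cor}\label{scale}
Let $F:\W\to[-\infty,\infty]$ be measurable. Then \eqref{bd} holds, the
supremum being over the drifts with $\ex[\en v_1]<\infty$. Moreover, for every
real $p\ne0,-1$,
\begin{align}\label{pscale}
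 \frac1{p+1}\log\ex\bigl[e^{(p+1)F}\bigr]
 =\sup_v\frac1p\log\ex\Bigl[\exp\Bigl\{p\Bigl(F(T^v)-\frac12\en v_1\Bigr)
 \Bigr\}\Bigr].
\end{align}
Here $v$ runs over all drifts if $p>0$, and over the drifts with
$\ex[e^{|p|\en v_1/2}]<\infty$ if $p<0$. If $F$ has an expectation, then
\eqref{pscale} also holds for $p=-1$, with $\ex[F]$ on the left-hand side.
\end{cor}

Indeed, with $q=p+1$, it suffices to apply \eqref{vr} with $s=0$ to
\begin{align*}
 u&=\log x-s/2, & I&=(0,\infty), & G&=e^F,\\
 u&=p^{-1}(qx)^{p/q}e^{-ps/2}, & I&=\{x;\,qx>0\}, & G&=e^{qF}/q,\\
 u&=-e^{-x+s/2}, & I&=\R, & G&=F,
\end{align*}
for which (U1), (U2) and \eqref{pde} are checked directly.

Let $\Phi$ be the standard normal distribution function, regarded as a
bijection from $[-\infty,\infty]$ onto $[0,1]$. Our second theorem comes from
a solution of \eqref{pde} defined only for $s<R^2$.

\begin{thm}\label{main2}
For every $R\ge0$ and every measurable $F:\W\to[-\infty,\infty]$,
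\begin{align}\label{isof}
 \Phi\Bigl(\Phi^{-1}\bigl(\ex[\Phi(F)]\bigr)+R\Bigr)
 =\sup_{\en v_1\le R^2}
 \ex\Bigl[\Phi\Bigl(F(T^v)+\sqrt{R^2-\en v_1}\Bigr)\Bigr],
\end{align}
where the supremum is over the drifts with $\en v_1\le R^2$ a.s. In
particular, for every Borel set $A\subset\W$,
\begin{align}\label{iso}
 \sup_{\en v_1\le R^2}\pr(T^v\in A)=\Phi\bigl(\Phi^{-1}(\pr(A))+R\bigr).
\end{align}
\end{thm}

The next two remarks relate these statements to earlier work.

\begin{rem}
(1) The first assertion of Corollary~\ref{scale} contains
\cite[Theorem~1.1]{har} with both of its assumptions removed. The case $p>0$
of \eqref{pscale} is the known formula \eqref{chk}. For smooth functions of
$W_1$, the whole scale \eqref{pscale} corresponds to the logarithmic
transformation used in risk-sensitive control \cite{fs}.

\noindent
(2) Since $F$ may equal $-\infty$, hard constraints are covered. For instance,
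if $\pr(A)>0$ and $0<\lambda<1/2$, then \eqref{pscale} with $p=-2\lambda$ and
$F=\log\ind_A$ gives
\[
 \inf\bigl\{\ex[e^{\lambda\en v_1}];\ T^v\in A\text{ a.s.}\bigr\}
 =\pr(A)^{-2\lambda/(1-2\lambda)} .
\]

\noindent
(3) In \cite{hw} time runs over $[0,\infty)$. With $\phi(t)=t/(1-t)$, the
relations $B_{\phi(t)}=\int_0^t\sqrt{\phi'}\,dW$ and
$\hat v_{\phi(t)}=v_t/\sqrt{\phi'(t)}$ match filtrations, shifts and energies.
Hence \eqref{vr} carries over to that setting.

\noindent
(4) Equation \eqref{pde} is not new. It describes the time-monotone forward
utilities of Musiela and Zariphopoulou \cite{mz} and of Berrier, Rogers and
Tehranchi \cite{brt}. There the drift is given and one optimizes the integrand
of a wealth process; here the functional fixes the integrand and one optimizes
the drift. A related program, with $|\nabla f|$ in the place of the energy and
with functional inequalities as its outcome, was carried out by Ivanisvili and
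Volberg \cite{iv}.
\end{rem}

\begin{rem}
(1) Let $\CM$ be the Cameron--Martin space, normed by
$|h|_\CM^2=\int_0^1|\dot h|^2dt$, and let $K$ be its closed unit ball. If
$T^v\in A$ and $\en v_1\le R^2$, then $W\in A+RK$. Thus \eqref{iso} implies
the Gaussian isoperimetric inequality of Borell \cite{bor75} and of Sudakov
and Tsirelson \cite{st}:
\[
 \pr(A+RK)\ge\Phi\bigl(\Phi^{-1}(\pr(A))+R\bigr).
\]
Identity \eqref{iso} says that once the displacement is required to be
adapted, every set has the same value as a half-space of equal measure.

\noindent
(2) Martingale proofs of Gaussian isoperimetry were given by Barthe and Maurey
\cite{bm} and Eldan \cite{eld}, among others. The process
$\Phi^{-1}(\pr(A\,|\,\F_t))$, whose quadratic variation enters our
construction, is central in \cite{eld}. In \cite[(1.7)]{chk}, the optimal
probability of reaching a set with bounded energy is evaluated for small-noise
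diffusions on the logarithmic scale, under a regularity condition on the set.
For Brownian motion, \eqref{iso} is exact and valid for all Borel sets.
\end{rem}

Section~\ref{s2} contains the proof of Theorem~\ref{main1}. The two
inequalities making up \eqref{vr} occupy Subsections~\ref{sslb} and
\ref{ssub}. The second one rests on Proposition~\ref{key}, which is proven in
Subsection~\ref{sskey}. Subsection~\ref{ssconv} shows that \eqref{pde} is
necessary. In Section~\ref{s3} we prove Theorem~\ref{main2} and derive from it
a form of Ehrhard's inequality. The appendix provides further solutions of
\eqref{pde}.

\bigskip
The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and
$\inf\emptyset=\infty$. Expectation under a measure $\mu$ is denoted by
$\ex_\mu$. We use It\^o's representation theorem, Novikov's criterion and
Girsanov's theorem as in \cite[Chapters~V and VIII]{ry}.

\section{Proof of Theorem~\ref{main1}}\label{s2}

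Throughout this section $u$ satisfies (U1) and (U2). Set
\[
 a:=-\frac{u_x}{2u_s}>0,\qquad D:=\frac12u_{xx}-\frac{u_x^2}{4u_s}.
\]
Then $a$ is of class $C^1$, $D$ is continuous, and \eqref{pde} means $D=0$.
Suppose that $B$ is a Brownian motion, that $\sigma$ and $v$ are progressively
measurable with finite energy, and that $M$ is an $I$-valued process with
$dM_t=\sigma_t\cdot(dB_t+v_t\,dt)$. By It\^o's formula and completion of the
square,
\begin{align}\label{ito}
 d\,u(M_t,s+\en v_t)
 =u_x\,\sigma_t\cdot dB_t
 +\bigl\{u_s|v_t-a\sigma_t|^2+D|\sigma_t|^2\bigr\}\,dt ,
\end{align}
where $u_x,u_s,a,D$ are evaluated at $(M_t,s+\en v_t)$.

To an integrable functional $G$ we attach the continuous martingale
\begin{align}\label{mart}
 M_t:=\ex[G\,|\,\F_t]=\ex[G]+\int_0^t\sigma_r\cdot dW_r .
\end{align}
Here $\en\sigma_1<\infty$ a.s., and we take $\sigma$ to be predictable for the
unaugmented filtration of $W$.

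\subsection{Proof of the lower bound}\label{sslb}

\begin{prop}\label{plb}
Suppose that $D\le0$. If $G$ is as in {\rm(ii)}, $s\ge0$ and $v\in\A_s$, then
\[
 u(\ex[G],s)\ge\ex\bigl[u(G(T^v),s+\en v_1)\bigr].
\]
\end{prop}

We first treat functionals with range in a compact subset of $I$. We keep the
remainder term, which is needed in Subsection~\ref{ssconv}.

\begin{lem}\label{llb}
Suppose that $D\le0$ and that $G$ takes values in $[c,k]\subset I$. For
$v\in\A_s$, put $M^v:=M\circ T^v$ and $\sigma^v:=\sigma\circ T^v$. Then
\begin{align}\label{shift}
 M^v_t=\ex[G]+\int_0^t\sigma^v_r\cdot(dW_r+v_r\,dr),\qquad M^v_1=G(T^v),
\end{align}
and, with coefficients evaluated at $(M^v_t,s+\en v_t)$,
\begin{equation}\label{deficit}
\begin{split}
 &u(\ex[G],s)-\ex\bigl[u(G(T^v),s+\en v_1)\bigr]\\
 &\qquad\ge\ex\Bigl[\int_0^1\bigl\{|u_s|\,|v_t-a\sigma^v_t|^2
 +|D|\,|\sigma^v_t|^2\bigr\}\,dt\Bigr].
\end{split}
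\end{equation}
\end{lem}

\begin{proof}
Choose elementary integrands $\sigma^n$, predictable for the unaugmented
filtration, such that a.s.\ $\en{\sigma^n-\sigma}_1\to0$ and
$\int_0^\cdot\sigma^n\cdot dW\to M-M_0$ uniformly. For these,
\[
 \Bigl(\int_0^\cdot\sigma^n\cdot dW\Bigr)\circ T^v
 =\int_0^\cdot(\sigma^n\circ T^v)\cdot dT^v .
\]
Since the law of $T^v$ is absolutely continuous, almost sure statements remain
true after composition with $T^v$. Letting $n\to\infty$, we obtain
\eqref{shift}. For the same reason $M^v$ stays in $[c,k]$.

Let $C_t$ be the integral in \eqref{deficit}, taken over $[0,t]$. By
\eqref{ito}, the process $u(M^v_t,s+\en v_t)+C_t$ is a local martingale. It is
bounded from below by $u(c,s+\en v_1)$, which is integrable because
$v\in\A_s$. Fatou's lemma gives \eqref{deficit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plb}]
If $\ex[G_+]=\infty$, then $\ex[G]=\beta$ and the claim follows from the
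monotonicity of $u$. Otherwise, let $c<k$ in $I$. Lemma~\ref{llb} gives
\[
 \ex\bigl[u\bigl((G(T^v)\vee c)\wedge k,\,s+\en v_1\bigr)\bigr]
 \le u(\ex[G\vee c],s).
\]
The integrands dominate $u(c,s+\en v_1)$, so monotone convergence applies as
$k\uparrow\beta$. It follows that
$\ex[u(G(T^v),s+\en v_1)]\le u(\ex[G\vee c],s)$. Finally,
$\ex[G\vee c]\downarrow\ex[G]$ as $c\downarrow\alpha$.
\end{proof}

\subsection{Proof of the upper bound}\label{ssub}

\begin{prop}\label{pub}
Suppose that $u$ solves \eqref{pde}. If $G$ is as in {\rm(ii)} and $s\ge0$,
then
\[
 u(\ex[G],s)\le\sup_{v\in\A_s\cap\St}\ex\bigl[u(G(T^v),s+\en v_1)\bigr].
\]
\end{prop}

Formula \eqref{ito} suggests the feedback $v=a\sigma$. However, a stochastic
equation with path-dependent drift need not have a strong solution \cite{tsi}.
We therefore first realize the feedback by a change of measure.

For a probability measure $\mu\ll\pr$, let $\{\F^\mu_t\}$ be $\{\F_t\}$
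augmented by the $\mu$-null sets. We call $(\mu,b)$ a \emph{weak drift} if $b$
is $\{\F_t\}$-progressively measurable, $\en b_1<\infty$ $\mu$-a.s., and
$W-\int_0^\cdot b_t\,dt$ is an $\{\F^\mu_t\}$-Brownian motion under $\mu$. The
next proposition, proven in Subsection~\ref{sskey}, leads back from weak
drifts to step drifts.

\begin{prop}\label{key}
Let $\varphi:\W\times[0,\infty)\to[-\infty,\infty)$ be measurable, bounded
from above, and nonincreasing in the second variable. Then for every weak
drift $(\mu,b)$,
\[
 \ex_\mu\bigl[\varphi(W,\en b_1)\bigr]
 \le\sup_{v\in\St}\ex\bigl[\varphi(T^v,\en v_1)\bigr].
\]
\end{prop}

The energy of the feedback may also explode. To deal with this we need the
behavior of $u$ as $s\to\infty$. Note that \eqref{pde} and (U1) imply
$u_{xx}<0$.

\begin{lem}\label{linf}
If $u$ solves \eqref{pde}, then
$u_\infty(x):=\lim_{s\to\infty}u(x,s)\in[-\infty,\infty)$ does not depend on
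$x\in I$.
\end{lem}

\begin{proof}
By (U2), $u_\infty$ is either identically $-\infty$ or everywhere finite.
Assume the latter, and let $x'<x<y$ in $I$. By concavity, for all $s$,
\[
 \int_x^y|u_{xx}(z,s)|\,dz\le u_x(x,s)
 \le\frac{u(x,0)-u_\infty(x')}{x-x'}=:C .
\]
Since $u_x=\sqrt{2|u_s||u_{xx}|}$, the Cauchy--Schwarz inequality gives
\[
 \bigl(u(y,s)-u(x,s)\bigr)^2\le2C\int_x^y|u_s(z,s)|\,dz .
\]
The integral of the right-hand side over $s\ge0$ is at most
$2C(y-x)(u(y,0)-u_\infty(x))$, which is finite. Hence
$u_\infty(y)=u_\infty(x)$.
\end{proof}

\begin{lem}\label{lweak}
Suppose that $u$ solves \eqref{pde}. Let $k\in I$, and let
$G:\W\to[\alpha,k]$ be integrable with $m:=\ex[G]>\alpha$. Then
\[
 u(m,0)\le\sup\bigl\{\ex_\mu[u(G,\en b_1)];\
 (\mu,b)\text{ is a weak drift}\bigr\}.
\]
\end{lem}

\begin{proof}
Let $M$ and $\sigma$ be as in \eqref{mart}, and put
$\zeta:=\inf\{t;\,M_t=\alpha\}\wedge1$. Then $M_\zeta=G$ a.s., because a
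nonnegative martingale is absorbed at zero. Consider the pathwise equation
\begin{align}\label{ode}
 \tau_t=\int_0^ta(M_r,\tau_r)^2|\sigma_r|^2dr .
\end{align}
For $c\in(\alpha,m)$ and $n\ge1$, replacing $a(M,\tau)$ by
$a(M\vee c,\tau\wedge n)$ makes the coefficient bounded and Lipschitz in
$\tau$. Picard iteration then gives a unique solution, which is adapted.
Patching these solutions together, we get a solution of \eqref{ode} on a
maximal interval $[0,\eta)$, where $\eta\le\zeta$, and $\tau_{\eta-}=\infty$
on $\{\eta<\zeta\}$. Put $\tau_t:=\tau_{\eta-}$ for $t\ge\eta$, and define
\begin{gather*}
 b_t:=a(M_t,\tau_t)\sigma_t\ind_{\{t<\eta\}},\qquad
 \rho_n:=\inf\{t;\,\tau_t\ge n\}\wedge\zeta,\\
 b^n_t:=b_t\ind_{\{t<\rho_n\}},\qquad \Omega_n:=\{\tau_1<n\}.
\end{gather*}
Then $\rho_n\le\eta$, $\en b=\tau$ and $\en{b^n}=\tau\wedge n$. On $\Omega_n$
we have $\rho_n=\zeta$ and $b^n=b$. Since $b^n$ has bounded energy,
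\[
 d\mu_n:=\exp\Bigl(\int_0^1b^n_t\cdot dW_t-\frac12\en{b^n}_1\Bigr)d\pr
\]
defines a weak drift $(\mu_n,b^n)$. We denote its Brownian motion by $B^n$.

For $c\in(\alpha,m)$, let $\zeta_c:=\inf\{t;\,M_t\le c\}\wedge1$. Under
$\mu_n$ we have $dM=\sigma\cdot(dB^n+b^ndt)$. By \eqref{ito}, the process
$u(M_t,\tau_t)$ stopped at $\rho_n\wedge\zeta_c$ is therefore a bounded
$\mu_n$-martingale. As $c\downarrow\alpha$, we have $\zeta_c\uparrow\zeta$. On
$[\alpha,k]\times[0,\infty)$, the function $u$ is bounded from above. It is
also upper semicontinuous there, being the decreasing limit of
$u(x\vee c,s)$. Fatou's lemma thus yields
$u(m,0)\le\ex_{\mu_n}[u(M_{\rho_n},\tau_1\wedge n)]$, and hence
\begin{align}\label{basic}
 u(m,0)\le\ex_{\mu_n}\bigl[u(G,\tau_1)\ind_{\Omega_n}\bigr]
 +u(k,n)\,\mu_n(\Omega_n^c).
\end{align}
By Lemma~\ref{linf} there are two cases. In each, we are free to add a
constant to $u$.

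\emph{Case 1: $u_\infty$ is a finite constant.} We may assume $u_\infty=0$, so
that $u\ge0$. Then \eqref{basic} gives
$\ex_{\mu_n}[u(G,\en{b^n}_1)]\ge u(m,0)-u(k,n)$, and $u(k,n)\to0$.

\emph{Case 2: $u_\infty=-\infty$.} We may assume $u(k,0)=0$, so that both
terms on the right-hand side of \eqref{basic} are nonpositive. Therefore
\begin{align}\label{two}
 \mu_n(\Omega_n^c)\le\frac{u(m,0)}{u(k,n)}\longrightarrow0,\qquad
 \ex_{\mu_n}\bigl[u(G,\tau_1)\ind_{\Omega_n}\bigr]\ge u(m,0).
\end{align}
For $n'\ge n$, the densities of $\mu_n$ and $\mu_{n'}$ agree on $\Omega_n$.
Hence the measures $\mu_n(\,\cdot\cap\Omega_n)$ increase to a measure
$\mu\ll\pr$, which agrees with $\mu_n$ on $\Omega_n$. By \eqref{two}, $\mu$ is
a probability measure carried by $\{\en b_1<\infty\}$.

The process $B:=W-\int_0^\cdot b_t\,dt$ equals $B^n$ on $\Omega_n$. For $r<t$,
$\xi\in\R^d$ and bounded $\F_r$-measurable $Y$, we may consequently let
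$n\to\infty$ in
\[
 \ex_{\mu_n}\bigl[Ye^{i\xi\cdot(B^n_t-B^n_r)}\bigr]
 =e^{-|\xi|^2(t-r)/2}\,\ex_{\mu_n}[Y]
\]
to get the same identity for $\mu$ and $B$. So $(\mu,b)$ is a weak drift. By
\eqref{two} and monotone convergence, $\ex_\mu[u(G,\en b_1)]\ge u(m,0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pub}]
Replacing $u$ by $u(\cdot,s+\cdot)$, we may take $s=0$. If
$\ex[G]=\alpha>-\infty$, then $G=\alpha$ a.s.\ and $v=0$ gives equality. If
$\ex[G]=\alpha=-\infty$, then $u(\alpha,0)=-\infty$, because $u(\cdot,0)$ is
concave and strictly increasing.

Now let $\ex[G]>\alpha$. Then $G_-$ is integrable, and
$\ex[G\wedge k]\uparrow\ex[G]$ as $k\uparrow\beta$. Since the supremum in the
proposition is monotone in $G$, we may assume $G\le k$ for some $k\in I$.
Lemma~\ref{lweak} and Proposition~\ref{key}, with
$\varphi(w,\cdot)=u(G(w),\cdot)$, give
\[
 -\infty<u(\ex[G],0)\le\sup_{v\in\St}\ex\bigl[u(G(T^v),\en v_1)\bigr].
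\]
Drifts outside $\A_0$ contribute $-\infty$ to this supremum, because
$u(G(T^v),\en v_1)\le u(k,\en v_1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{key}}\label{sskey}

A drift that is piecewise constant on a fixed grid can be inverted one cell at
a time; this device is used in \cite{bd,zha,har}. Approximation on a fixed
grid does not suffice for us, since the approximating measure may charge the
set where $\varphi=-\infty$. We therefore pass to a new grid whenever the
error in the Girsanov exponent reaches a prescribed level. The approximation
is also arranged so that it never increases the energy.

\begin{proof}[Proof of Proposition~\ref{key}]
We may assume $\varphi\le0$. Fix $\ve>0$. In Steps 1 and 2 we work under $\mu$
with the filtration $\{\F^\mu_t\}$. We set $b=0$ on the null set where its
energy is infinite, and write $H:=\int_0^\cdot b_t\,dt$ and $B:=W-H$.

\medskip
\emph{Step 1: approximation.} For a stopping time $S\le1$ and $\delta>0$,
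define a predictable process on $[0,1]$ by $b^{S,\delta}_t:=0$ for
$t\le S+\delta$, and
\[
 b^{S,\delta}_t:=\frac{H_{S+l\delta}-H_{S+(l-1)\delta}}{\delta}
 \qquad\text{for }S+l\delta<t\le S+(l+1)\delta,\quad l\ge1 .
\]
By the Cauchy--Schwarz inequality,
\begin{align}\label{contr}
 \int_S^t|b^{S,\delta}_r|^2dr\le\int_S^t|b_r|^2dr,\qquad S\le t\le1 .
\end{align}
For a fixed path, $b\mapsto b^{S,\delta}$ is thus a linear contraction of
$L^2([S,1];\R^d)$. As $\delta\to0$ it converges to the identity on continuous
functions, and hence on all of $L^2$. So the local martingale
\[
 N^{S,\delta}_t:=\int_0^t\ind_{\{r>S\}}(b^{S,\delta}_r-b_r)\cdot dB_r
\]
has quadratic variation $[N^{S,\delta}]_1\to0$ a.s. It follows that the
continuous nondecreasing process
\[
 Y^{S,\delta}_t:=\max_{r\le t}|N^{S,\delta}_r|+[N^{S,\delta}]_t
\]
satisfies $Y^{S,\delta}_1\to0$ in probability. It vanishes on $[0,S]$.

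Put $\ve_j:=2^{-j-1}\ve$ and $S_0:=0$. Given $S_j$, choose a number
$\delta_j>0$ such that $Y^j:=Y^{S_j,\delta_j}$ satisfies
$\mu(Y^j_1\ge\ve_j)\le2^{-j}$, and set
\[
 S_{j+1}:=\inf\{t;\,Y^j_t\ge\ve_j\}\wedge1 .
\]
Then $S_{j+1}\ge S_j$ and $\mu(S_{j+1}<1)\le2^{-j}$. Hence, a.s., $S_j=1$ for
all large $j$. The predictable process
\[
 \wt b:=\sum_{j\ge0}b^{S_j,\delta_j}\ind_{(S_j,S_{j+1}]}
\]
is therefore a.s.\ piecewise constant with finitely many jumps. Summing
\eqref{contr} over the intervals $(S_j,S_{j+1}]$, we get
\begin{align}\label{less}
 \en{\wt b}_1\le\en b_1 .
\end{align}
The local martingale
$N_t:=\int_0^t(\wt b_r-b_r)\cdot dB_r=\sum_jN^{S_j,\delta_j}_{t\wedge S_{j+1}}$
satisfies $\max_t|N_t|+[N]_1\le\sum_j\ve_j=\ve$. Thus
$d\wt\mu:=\exp(N_1-[N]_1/2)\,d\mu$ is a probability measure equivalent to
$\mu$, and
\begin{align}\label{dom}
 \wt\mu\le e^\ve\mu .
\end{align}
Under $\wt\mu$, the process $\wt B:=W-\int_0^\cdot\wt b_t\,dt$ is an
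$\{\F^\mu_t\}$-Brownian motion.

\medskip
\emph{Step 2: $\wt B$ is injective on a set of full measure.} The processes
$H,Y^0,Y^1,\dots$ are adapted. The value of each at a rational time $t$ is
therefore a.s.\ equal to a Borel function of $w|_{[0,t]}$. Choose a Borel set
$\Gamma$ with $\mu(\Gamma)=1$ on which all these equalities hold, all these
processes are continuous, the sequence $S_j$ is nondecreasing and reaches $1$,
and $\wt B$ coincides with a Borel map $\Psi:\W\to\W$. If two paths in
$\Gamma$ agree on $[0,r]$, then by continuity so do the corresponding paths of
$H$ and of every $Y^j$.

Suppose that $w\ne w'$ in $\Gamma$ satisfy $\Psi(w)=\Psi(w')$. Let $r\in[0,1)$
be the largest time such that $w=w'$ on $[0,r]$. For every $j$, either
$S_j(w)=S_j(w')\le r$, or both times exceed $r$. Let $j$ be the last index of
the first kind, and choose $l\ge0$ with
$S_j+l\delta_j\le r<S_j+(l+1)\delta_j$. On some interval $(r,r')$, both
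$\wt b(w)$ and $\wt b(w')$ equal the same constant. Indeed, this constant is
$0$ if $l=0$, and is otherwise determined by $H$ on $[0,r]$. Since
\[
 w-w'=\int_0^\cdot\bigl(\wt b_t(w)-\wt b_t(w')\bigr)dt,
\]
we get $w=w'$ on $[0,r']$. This contradicts the choice of $r$.

\medskip
\emph{Step 3: inversion.} By the Lusin--Souslin theorem
\cite[Corollary~15.2]{kec}, a Borel map between Polish spaces that is
injective on a Borel set maps it onto a Borel set and has a Borel inverse
there. Hence there is a Borel map $\Theta:\W\to\W$ with $W=\Theta(\wt B)$ on
$\Gamma$.

Under $\wt\mu$, the increments of $\wt B$ after time $t$ are independent of
$\F^\mu_t$. Therefore, for bounded Borel $f:\R^d\to\R$,
\[
 f(W_t)=\ex_{\wt\mu}\bigl[f(W_t)\,\big|\,\wt B\bigr]
 =\ex_{\wt\mu}\bigl[f(W_t)\,\big|\,\wt B_r,\,r\le t\bigr]\qquad\text{a.s.}
\]
Since $\wt B$ has law $\pr$, this shows that $\Theta_t$ is $\F_t$-measurable.

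On the set $\Psi(\Gamma)$, which has full $\pr$-measure, the path
$\Theta(w)-w$ is piecewise linear. Let $v$ be its left derivative, with $v=0$
at time $0$ and off $\Psi(\Gamma)$. Then $v$ is adapted and left-continuous,
so $v\in\St$. Moreover, $T^v(\wt B)=W$ and $v(\wt B)=\wt b$ on $\Gamma$. Using
\eqref{less}, \eqref{dom} and $\varphi\le0$, we conclude that
\[
 \ex\bigl[\varphi(T^v,\en v_1)\bigr]
 =\ex_{\wt\mu}\bigl[\varphi(W,\en{\wt b}_1)\bigr]
 \ge e^\ve\,\ex_\mu\bigl[\varphi(W,\en b_1)\bigr].
\]
It remains to let $\ve\downarrow0$.
\end{proof}

Propositions~\ref{plb} and \ref{pub} are now proven. They give the implication
(i)$\Rightarrow$(ii) and the assertion on step drifts.

\subsection{Proof of the converse}\label{ssconv}

Assume (ii). Fix a unit vector $\mathbf e\in\R^d$ and put
$\xi:=\mathbf e\cdot W_1$.

We first show that $D\le0$. Fix $(x,s)$ and $\lambda\in\R$, and let
$f(z):=n\tanh(z/n)$. For small $\ve>0$, apply \eqref{vr} to $G=x+\ve f(\xi)$,
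which has mean $x$. The constant drift $\ve\lambda\mathbf e$ belongs to
$\A_s$, so
\begin{align*}
 0&\ge\ex\bigl[u\bigl(x+\ve f(\xi+\ve\lambda),\,s+\ve^2\lambda^2\bigr)\bigr]
 -u(x,s)\\
 &=\ve^2\Bigl\{\lambda u_x\ex[f'(\xi)]+\frac12u_{xx}\ex[f(\xi)^2]
 +\lambda^2u_s\Bigr\}+o(\ve^2).
\end{align*}
Dividing by $\ve^2$ and letting $\ve\to0$ and then $n\to\infty$, we obtain
$\lambda u_x+\frac12u_{xx}+\lambda^2u_s\le0$. For $\lambda=a(x,s)$ this is
$D(x,s)\le0$.

Suppose now that $D(x,s)<0$ at some point. Choose $\ve>0$ such that the
rectangle $Q:=[x-\ve,x+\ve]\times[s,s+\ve]$ lies in $I\times[0,\infty)$ and
$D<0$ on $Q$. By compactness, there is $\kappa>0$ such that on $Q$,
\[
 |u_s|\,|y-az|^2+|D|\,|z|^2\ge\kappa(|y|^2+|z|^2),\qquad y,z\in\R^d .
\]
Take $G=x+\ve\operatorname{sgn}\xi$. Let $v^n\in\A_s$ be a maximizing sequence
in \eqref{vr}, and put $\rho_n:=\inf\{t;\,\en{v^n}_t\ge\ve\}\wedge1$. Since
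$D\le0$ everywhere, \eqref{deficit} applies and gives
\[
 \ex\bigl[\en{v^n}_{\rho_n}+\en{\sigma^{v^n}}_{\rho_n}\bigr]\longrightarrow0 .
\]
In particular $\pr(\rho_n<1)\to0$, so that
$\en{v^n}_1+\en{\sigma^{v^n}}_1\to0$ in probability. By \eqref{shift},
$G(T^{v^n})\to x$ in probability. This is impossible, because
$|G(T^{v^n})-x|=\ve$ a.s. Hence $D=0$, and Theorem~\ref{main1} is proven.
\qed

\section{Isoperimetric identity on Wiener space and its application}\label{s3}

We now apply \eqref{ito} and Proposition~\ref{key} to drifts of bounded
energy.

\subsection{Proof of Theorem~\ref{main2}}

The case $R=0$ is trivial. For $R>0$, put $G:=\Phi(F)$ and
\[
 u^R(x,s):=\Phi\bigl(\Phi^{-1}(x)+\sqrt{R^2-s}\bigr),\qquad
 (x,s)\in[0,1]\times[0,R^2].
\]
We have to show that
\begin{align}\label{goal}
 u^R(\ex[G],0)=\sup_{\en v_1\le R^2}\ex\bigl[u^R(G(T^v),\en v_1)\bigr].
\end{align}
Since $u^R$ is uniformly continuous, we may assume by truncation that $G$
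takes values in a compact subset of $(0,1)$.

Write $J:=\Phi'\circ\Phi^{-1}$ and $\varrho:=\sqrt{R^2-s}$. On
$(0,1)\times[0,R^2)$ the function $u^R$ is smooth, with
\[
 u^R_x=\exp\Bigl(-\varrho\,\Phi^{-1}(x)-\frac{\varrho^2}2\Bigr),\qquad
 u^R_{xx}=-\frac{\varrho}{J(x)}u^R_x,\qquad
 u^R_s=-\frac{J(x)}{2\varrho}u^R_x .
\]
Thus \eqref{ito} holds in this region, with $D=0$ and $a=\varrho/J(x)$.

Let $\en v_1\le R^2$ and $R'>R$. The proof of \eqref{shift} did not involve
$u$. By \eqref{shift} and \eqref{ito}, the process $u^{R'}(M^v_t,\en v_t)$ is
a bounded supermartingale. Comparing times $0$ and $1$ and letting
$R'\downarrow R$, we get the inequality ``$\ge$'' in \eqref{goal}.

For the reverse inequality, note that \eqref{ode} now has the explicit
solution
\[
 \tau_t=R^2\Bigl\{1-\exp\Bigl(-\int_0^t\frac{|\sigma_r|^2}{J(M_r)^2}\,dr\Bigr)
 \Bigr\}<R^2,\qquad0\le t\le1 .
\]
Put $b:=a(M,\tau)\sigma$, so that $\en b=\tau$, and let
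$d\mu:=\exp(\int_0^1b_t\cdot dW_t-\tau_1/2)\,d\pr$. Then $(\mu,b)$ is a weak
drift. By \eqref{ito}, $u^R(M_t,\tau_t)$ is a bounded $\mu$-martingale, whence
$\ex_\mu[u^R(G,\en b_1)]=u^R(\ex[G],0)$. Apply Proposition~\ref{key} with
$\varphi(w,s)=u^R(G(w),s)$ for $s\le R^2$, and $\varphi(w,s)=-\infty$ for
$s>R^2$. This gives ``$\le$'' in \eqref{goal}, and proves \eqref{isof}.

Finally, \eqref{iso} is the case where $F=\infty$ on $A$ and $F=-\infty$ off
$A$. \qed

\subsection{Ehrhard's inequality on Wiener space}

Borell \cite{bor00} deduced the Pr\'ekopa--Leindler inequality from \eqref{bd}
by averaging two nearly optimal drifts, and \cite{har} obtains Pr\'ekopa's
theorem on $\W$ in the same way. Ehrhard's inequality \cite{ehr,bor03} is the
sharper statement in which $\log$ is replaced by $\Phi^{-1}$. Van Handel
\cite{vh} pointed out that the functional $F\mapsto\Phi^{-1}(\ex[\Phi(F)])$ is
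not convex, and proved the inequality by representing this functional as the
value of a two-player game.

With Theorem~\ref{main2}, Borell's averaging argument applies directly. It
also gives a quantitative statement in which the hypothesis is needed only for
paths at bounded Cameron--Martin distance. We use the convention
$\infty-\infty=-\infty$.

\begin{thm}\label{tehr}
Let $0<\theta<1$, let $F_0,F_1,F_2:\W\to[-\infty,\infty]$ be measurable, and
put $q_i:=\Phi^{-1}(\ex[\Phi(F_i)])$. Assume that $q_1,q_2$ are finite, and
let $L>0\vee q_1\vee q_2$. Suppose that
\begin{align}\label{hyp}
 F_0\bigl(\theta w_1+(1-\theta)w_2\bigr)
 \ge\theta F_1(w_1)+(1-\theta)F_2(w_2)
\end{align}
whenever $w_1-w_2\in\CM$ and $|w_1-w_2|_\CM\le2L-q_1-q_2$. Then
\[
 q_0\ge\theta q_1+(1-\theta)q_2-\ve(L),\qquad
 \ve(L):=L-\Phi^{-1}\bigl(2\Phi(L)-1\bigr),
\]
and $\ve(L)\sim(\log2)/L$ as $L\to\infty$. In particular, if \eqref{hyp} holds
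whenever $w_1-w_2\in\CM$, then $q_0\ge\theta q_1+(1-\theta)q_2$.
\end{thm}

\begin{proof}
For $i=1,2$, put $R_i:=L-q_i$, and let $v^i$ be a drift with
$\en{v^i}_1\le R_i^2$. Put $R_0:=\theta R_1+(1-\theta)R_2$ and
$v^0:=\theta v^1+(1-\theta)v^2$. The triangle inequality in $\CM\times\R$
shows that $\en{v^0}_1\le R_0^2$ and
\[
 \sqrt{R_0^2-\en{v^0}_1}\ge\theta\sqrt{R_1^2-\en{v^1}_1}
 +(1-\theta)\sqrt{R_2^2-\en{v^2}_1}.
\]
Set $Z_i:=F_i(T^{v^i})+\sqrt{R_i^2-\en{v^i}_1}$ for $i=0,1,2$. Since
$|T^{v^1}-T^{v^2}|_\CM\le R_1+R_2$, hypothesis \eqref{hyp} gives
$Z_0\ge\theta Z_1+(1-\theta)Z_2\ge Z_1\wedge Z_2$. Hence, by \eqref{isof},
\[
 \Phi(q_0+R_0)\ge\ex[\Phi(Z_0)]\ge\ex[\Phi(Z_1)]+\ex[\Phi(Z_2)]-1 .
\]
Taking suprema over $v^1$ and $v^2$ and using \eqref{isof} again, we get
$\Phi(q_0+R_0)\ge2\Phi(L)-1$. This is the claimed inequality.

For the asymptotics, note that $\Phi(-L+\ve(L))=2\Phi(-L)$, while
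$\Phi(-L+c/L)/\Phi(-L)\to e^c$ for every $c>0$.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{prop}{0}
\setcounter{exm}{0}

Here we show that Theorem~\ref{main1} applies to many functions besides those
of Corollary~\ref{scale}. We begin with a criterion for (U2).

\begin{prop}\label{ptame}
Let $u$ satisfy {\rm(U1)} and \eqref{pde}. If $a=-u_x/(2u_s)$ is bounded on
$K\times[0,\infty)$ for every compact $K\subset I$, then $u$ satisfies
{\rm(U2)}.
\end{prop}

\begin{proof}
By monotonicity, only the case $x<y$ of (U2) needs proof. Pick $y'>y$ in $I$.
Equation \eqref{pde} says that $\partial_x\log u_x=-a$. Hence
$u_x(x,s)\le Cu_x(y',s)$, with $C$ independent of $s$. By concavity, with
$C':=C(y-x)/(y'-y)$,
\[
 u(y,s)-u(x,s)\le C'\bigl(u(y',s)-u(y,s)\bigr).
\]
Therefore $u_-(x,s)\le C'|u(y',0)|+(1+C')u_-(y,s)$.
\end{proof}

\begin{exm}
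The following parametrization is taken from the theory of forward utilities
\cite{brt,mz}. Let $\nu$ be a nonzero finite positive measure with compact
support in $(0,\infty)\setminus\{1\}$, and put
\[
 h(z,s):=\int e^{yz-y^2s/2}\,\nu(dy),\qquad z\in\R,\ s\ge0 .
\]
For each $s$, the map $h(\cdot,s)$ is an increasing diffeomorphism from $\R$
onto $I=(0,\infty)$. We may thus define a smooth function $u$ by
\[
 u\bigl(h(z,s),s\bigr)
 :=e^{-z+s/2}\int\frac y{y-1}\,e^{yz-y^2s/2}\,\nu(dy).
\]
Differentiating, we find that at $x=h(z,s)$,
\[
 u_x=e^{-z+s/2},\qquad u_{xx}=-\frac{u_x}{h_z},\qquad u_s=-\frac12u_xh_z .
\]
So (U1) and \eqref{pde} hold. If $y_0$ is the smallest point of the support of
$\nu$, then $a=1/h_z\le1/(y_0x)$, and (U2) follows from
Proposition~\ref{ptame}. Consequently \eqref{vr} holds for this $u$ and every
measurable $G:\W\to[0,\infty]$.

The function $u_x(\cdot,0)$ determines the Laplace transform $h(\cdot,0)$ of
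$\nu$, so distinct measures give distinct functions $u$. Only point masses
give the power functions behind \eqref{chk} and \eqref{pscale}.
\end{exm}

\end{document}
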